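# A time-change proof of the discretization error bound for replica exchange preconditioned Crank–Nicolson Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Replica exchange preconditioned Crank–Nicolson Langevin dynamics (repCNLD) samples a multimodal distribution with two chains that exchange temperatures at a state-dependent rate. The discretization theorem of Ou, Zhang and Lin bounds its mean squared error by a multiple of the step size $\delta$. In this work, we give a short, self-contained proof of that bound. We round each waiting time between proposed swaps up to a multiple of $\delta$ and stretch the Brownian motion accordingly. The problem then reduces to an equation whose noise coefficient is deterministic. The proof covers every $\delta\in(0,2)$ and needs no time-uniform moment bound. The choice of coupling matters: if the two processes share one Brownian motion and are coupled step by step, we show that the error can be of order at least $\sqrt\delta$, even for a quadratic energy.

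## 1 Introduction

Langevin algorithms are a standard tool for sampling posterior distributions. A chain at low temperature resolves a mode accurately but seldom leaves it, while a chain at high temperature moves easily between modes. Replica exchange runs both and lets them swap. Exchanging temperatures is equivalent to exchanging positions [6], and it keeps the paths continuous.

Chen et al. [1] study the replica exchange Langevin diffusion and its Euler scheme, and Deng et al. [5] extend the analysis to stochastic gradients. Ou, Zhang and Lin [11] introduce a preconditioned diffusion (repLD) and discretize it by the preconditioned Crank–Nicolson (pCN) scheme of [2]. Their Theorem 2.3, the subject of this paper, states that the mean squared error on a bounded time interval is $O(\delta)$.

The proof in [11] drives both processes by one Brownian motion and splits their difference into four terms. It takes two estimates from [1]: a time-uniform moment bound, which restricts the step size, and an $O(\delta)$ bound for the term $\mathcal I_2$ caused by unequal temperatures. The joint law of the two swap sequences is not specified. We show that the bound on $\mathcal I_2$ can fail when each process swaps by its own rule, so a proof cannot simply shorten this argument. For comparison, Shao [12] bounds the analogous term for switching diffusions by $O(\sqrt\delta)$.

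We avoid this term by aligning the swap times. The closest earlier arguments are those of Xia and Giles [14] and of Lemaire, Thieullen and Thomas [8]. There, common uniform variables decide whether proposed jumps are accepted, and a first-order error between jumps gives an $O(\delta)$ mean squared error. We borrow this principle. Their schemes adapt the grid to the jumps. The repCNLD grid is fixed, so we instead move the jumps onto the grid by a time change.

To obtain first order for a drift that is only Lipschitz, we reduce the error to a quadrature estimate and use Girsanov's theorem, as in [3, 10]. Our estimate is a variant of Davie's [4]. We prove it by time reversal [7, 9], following Shaposhnikov [13]. This work makes three contributions.

1. We prove the $O(\delta)$ bound under the assumptions of [11], without its step-size restriction, for an explicit coupling in which both processes have exactly their prescribed laws.
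2. We use only textbook stochastic calculus. The proof consists of one lemma, a Grönwall estimate and a union bound.
3. We depart from [11] in giving the scheme a time-changed Brownian motion. We prove that the bound is false in general for step-by-step couplings with a common Brownian motion.

Section 2 introduces the processes, the coupling and the error bound. Section 3 discusses couplings with a common Brownian motion, and Section 4 concludes. The proofs are collected in the Appendix.

## 2 Replica exchange pCN Langevin dynamics

### 2.1 The diffusion and the scheme

Let $B\in\mathbb R^{n\times n}$ be symmetric positive definite, let $0<\tau_1<\tau_2$ be the temperatures, and let $c\ge0$ be the swapping intensity. As in [11], the energy $U$ satisfies, for some $K,\alpha_1,\alpha_2>0$ and all $x,y\in\mathbb R^n$,
$$
|\nabla U(x)-\nabla U(y)|\le K|x-y|,\qquad [B\nabla U(x)]\cdot x\ge\alpha_1|x|^2-\alpha_2. \tag{2.1}
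$$
For $x=(x^1,x^2)\in\mathbb R^{2n}$, set
$$
b(x)=-\big(B\nabla U(x^1),B\nabla U(x^2)\big),\qquad q_0(x)=\min\big\{1,e^{(1/\tau_1-1/\tau_2)(U(x^1)-U(x^2))}\big\},
$$
$$
A_0=\operatorname{diag}\big(\sqrt{2\tau_1B},\sqrt{2\tau_2B}\big),\qquad A_1=\operatorname{diag}\big(\sqrt{2\tau_2B},\sqrt{2\tau_1B}\big).
$$
We allow either $q_1=q_0$, as written in [11], or $q_1(x^1,x^2)=q_0(x^2,x^1)$, which corresponds to exchanging positions.

The repLD is the solution of
$$
\mathrm d\xi_t=b(\xi_t)\,\mathrm dt+A_{i_t}\,\mathrm dW_t, \tag{2.2}
$$
where the label $i_t\in\{0,1\}$ flips at rate $c\,q_{i_t}(\xi_t)$. With $\eta=2/(2+\delta)$ and a Brownian motion $\widehat W$, the interpolated repCNLD is
$$
\xi^\delta_t=\xi_0+\eta\int_0^t b\big(\xi^\delta_{\lfloor u/\delta\rfloor\delta}\big)\,\mathrm du+\eta\int_0^tA_{\hat\imath_u}\,\mathrm d\widehat W_u. \tag{2.3}
$$
As in Algorithm 1 of [11], each move is followed by a swap decision. At time $k\delta$, $k\ge1$, the label $\hat\imath$ flips from its current value $i$ with probability $c\delta\,q_i(\xi^\delta_{k\delta})$, truncated at $1$ if necessary. Both processes start at $\xi_0$ with label $0$.

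Fix $T>0$ and put $\rho=1+|\xi_0|$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $C$ for constants depending only on $n,\tau_1,\tau_2,c,K,\alpha_1,\alpha_2,T,B$.

Evaluating (2.1) at a unit vector opposite to $B\nabla U(0)$ gives $|B\nabla U(0)|\le K|B|+\alpha_2$. This is our only use of dissipativity. Since $u\mapsto\min\{1,e^u\}$ is $1$-Lipschitz, we obtain
$$
|b(0)|\le C,\qquad |b(x)-b(y)|\le C|x-y|,\qquad |q_i(x)-q_i(y)|\le C(1+|x|+|y|)\,|x-y|. \tag{2.4}
$$
If $X$ solves (2.2) or (2.3) with any adapted label, the Burkholder–Davis–Gundy (BDG) and Grönwall inequalities give the usual bounds
$$
\|X_t\|_4\le Ce^{Ct}\rho,\qquad \|X_t-X_u\|_2\le Ce^{Ct}\rho\sqrt{t-u}\qquad(0\le u\le t). \tag{2.5}
$$

### 2.2 Coupling by a time change

Suppose $0<c\delta\le1/2$, and define $\lambda$ by $1-e^{-\lambda\delta}=c\delta$. Then $c\le\lambda\le c(1+c\delta)$. Take a Brownian motion $W$, exponential variables $L_1,L_2,\dots$ of rate $\lambda$, and uniform variables $V_1,V_2,\dots$ on $[0,1]$, all independent. The proposal times of the two processes are
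$$
T_j=\sum_{l\le j}L_l,\qquad \widehat T_j=\sum_{l\le j}\delta\lceil L_l/\delta\rceil,\qquad T_0=\widehat T_0=0.
$$
Let $\theta$ be the piecewise linear interpolation of $\theta(T_j)=\widehat T_j$, and define
$$
\widehat W_{\theta(t)}=\int_0^t\sqrt{\theta'(u)}\,\mathrm dW_u. \tag{2.6}
$$
The diffusion flips at $T_j$ if $V_j\le(c/\lambda)\,q_i(\xi_{T_j})$, and the scheme flips at $\widehat T_j$ if $V_j\le q_i(\xi^\delta_{\widehat T_j})$. In each case $i$ is the current label of that process.

Both processes have the laws prescribed in Section 2.1. For the diffusion, the construction is the usual thinning of a Poisson process. For the scheme, $\widehat W$ is a standard Brownian motion conditionally on $(L_j,V_j)_j$, and hence is independent of these variables. Moreover, $\lceil L_j/\delta\rceil$ is geometric with parameter $c\delta$. Each positive grid time is therefore a proposal time independently with probability $c\delta$.

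If $c=0$, there are no proposals and we take $\theta(t)=t$. If $c\delta>1/2$, we take any coupling.

### 2.3 Discretization error

**Theorem 2.1 (Discretization error).** *Assume (2.1) and couple the processes as in Section 2.2. There is a constant $\epsilon=\epsilon(n,\tau_1,\tau_2,c,K,\alpha_1,\alpha_2,T,B)$ such that, for all $\delta\in(0,2)$ and $t\in[0,T]$,*
$$
\mathbb E\,|\xi_t-\xi_t^\delta|^2\le\epsilon\,(1+|\xi_0|^2)\,\delta.
$$
*In particular, the same bound holds for the squared $2$-Wasserstein distance between the laws of $\xi_t$ and $\xi^\delta_t$.*

*Remark 2.1.* The dependence on $\xi_0$ is implicit in [11] and cannot be removed. For $U(x)=|x|^2/2$ and $B=I$, the two means at time $\delta$ are $e^{-\delta}\xi_0$ and $(1-\eta\delta)\xi_0$. An independent square-integrable initial value is covered by conditioning.

The proof uses the following lemma, whose constant does not depend on the number of intervals.

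**Lemma 2.2 (Sums of increments).** *There is $h>0$, depending only on $n,\tau_1,\tau_2,K,B$, with the following property. Let $\mathrm dX_t=b(X_t)\,\mathrm dt+A\,\mathrm dW_t$ with $X_0=x$ and $A\in\{A_0,A_1\}$. For every finite family of disjoint intervals $(u_k,v_k]\subset[0,h]$,*
$$
\Big\|\sum_k\big[b(X_{v_k})-b(X_{u_k})\big]\Big\|_2\le C(1+|x|).
$$

Both statements are proved in the Appendix.

## 3 Couplings with a common Brownian motion

Suppose now that $\widehat W=W$, and that both labels are adapted to a filtration in which $W$ is a Brownian motion. By (2.4) and (2.5), the drifts in (2.2) and (2.3) differ in $L^2$ by at most $C\|\xi_u-\xi_u^\delta\|_2+C\rho\sqrt\delta$. The noise coefficients differ by at most $C(\delta+\mathbf 1_{\{i_u\ne\hat\imath_u\}})$. The Itô isometry and Grönwall's inequality give
$$
\mathbb E\,|\xi_t-\xi_t^\delta|^2\le C\rho^2\delta+C\int_0^t\mathbb P(i_u\ne\hat\imath_u)\,\mathrm du,\qquad t\le T. \tag{3.1}
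$$
The last integral is a constant multiple of the term $\mathcal I_2$ in [11]. Thus (3.1) recovers the whole argument there, apart from the quoted bound on $\mathcal I_2$.

If the scheme copies the labels of the diffusion, so that $\hat\imath_{k\delta}=i_{k\delta}$, the integrand is at most $c\delta$ and the $O(\delta)$ bound follows. The repCNLD, however, decides its swaps from its own position.

Call a coupling *stepwise synchronous* if $\widehat W=W$ and there is a filtration $(\mathcal F_k)$ with two properties:

- The paths of $W$, of both processes and of both labels up to time $k\delta$ are $\mathcal F_k$-measurable.
- Given $\mathcal F_k$, each process, jointly with $W$, evolves on $(k\delta,(k+1)\delta]$ by its own rule from Section 2.1.

Within a step, the two swap decisions may depend on each other in any way.

**Theorem 3.1 (Lower bound).** *Let $n=B=c=1$, $U(x)=x^2/2$, $\tau_1=1/2$, $\tau_2=2$ and $\xi_0=(1,2)$. For every $T>0$ there are $t_*\in(0,T]$ and $\kappa,\delta_0>0$ such that, for $\delta<\delta_0$, every stepwise synchronous coupling satisfies*
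$$
\mathbb E\,|\xi_{t_*}-\xi_{t_*}^\delta|^2\ge\kappa\sqrt\delta.
$$

By (3.1), the term $\mathcal I_2$ is then also of order at least $\sqrt\delta$. Theorem 3.1 is proved in the Appendix. It explains our choice of coupling and plays no part in the proof of Theorem 2.1.

## 4 Conclusions

We have proved the linear mean squared error bound for repCNLD by rounding the waiting times between proposals and rescaling the noise. The proofs use only that $\eta>0$ and $0\le1-\eta\le\delta$, so they also apply to the Euler scheme, where $\eta=1$.

The same bound fails for stepwise synchronous couplings. We have not decided whether it can be attained with a common Brownian motion by a coupling of the swaps that is not stepwise.

## Appendix

### Proof of Lemma 2.2

Take $h\le1$. Let $m$ solve $m'=b(m)$ with $m_0=x$, and put $R_t=m_t+AW_t$. For a path $f$, write $S_g(f)=\sum_k[g(f_{v_k})-g(f_{u_k})]$. We first bound $S_b(R)$.

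Let $g$ be a mollification of $b$, so that $|Dg|\le C$. Put $I=\bigcup_k(u_k,v_k]$ and $\bar R_t=R_{h-t}$. Reversed Brownian motion is a Brownian bridge to $0$, so
$$
\mathrm d\bar R_t=-\Big(b(m_{h-t})+\frac{AW_{h-t}}{h-t}\Big)\mathrm dt+A\,\mathrm d\beta_t,
$$
where $\beta$ is a Brownian motion in the filtration of $\bar R$. Apply Itô's formula to $g(R)$ and to $g(\bar R)$ on corresponding intervals, and subtract. The second-order terms cancel, leaving
$$
2S_g(R)=\int_0^h\mathbf 1_I(t)\,Dg(R_t)\,\mathrm dR_t-\int_0^h\mathbf 1_I(h-t)\,Dg(\bar R_t)\,\mathrm d\bar R_t.
$$
The integrands are bounded, $|b(m_t)|\le C(1+|x|)$, and $\int_0^1\|W_t\|_4\,t^{-1}\mathrm dt<\infty$. The BDG inequality therefore gives $\|S_g(R)\|_4\le C(1+|x|)$. Letting $g\to b$ uniformly gives the same bound for $S_b(R)$.

Now put $\varphi_t=A^{-1}[b(R_t)-b(m_t)]$ and $M_t=\int_0^t\varphi\cdot\mathrm dW$. Since $|\varphi_t|\le C|W_t|$, we can choose $h$, independently of $x$, so that $\mathbb Ee^{6\langle M\rangle_h}\le2$. By Novikov's criterion and Girsanov's theorem, $R$ has the law of $X$ under the density $\Lambda=e^{M_h-\langle M\rangle_h/2}$. By the Cauchy–Schwarz inequality,
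$$
\mathbb E\Lambda^2\le\big(\mathbb Ee^{4M_h-8\langle M\rangle_h}\big)^{1/2}\big(\mathbb Ee^{6\langle M\rangle_h}\big)^{1/2}\le\sqrt2.
$$
Hence $\mathbb E|S_b(X)|^2\le\|\Lambda\|_2\,\|S_b(R)\|_4^2\le C(1+|x|)^2$. ∎

### Proof of Theorem 2.1

If $c\delta>1/2$, then (2.5) bounds the error by $C\rho^2\le2cC\rho^2\delta$. So assume $c\delta\le1/2$.

We condition on $(L_j)$ until the last paragraph, so $\theta$ is deterministic. Let $N$ be the number of proposal times $T_j$ in $(0,T]$. They cut $[0,T]$ into pieces of lengths $\ell_0,\dots,\ell_N$. Put
$$
\Gamma=\sum_{j=0}^N\ell_j^{-1/2}\ge T^{-1/2}.
$$
We write $F\lesssim G$ for $F\le C^{N+1}G$. Such factors will be harmless because $N$ is Poisson.

On the $j$-th piece we have $0\le\theta'-1\le\delta/\ell_j$. Together with $0\le1-\eta\le\delta$, this gives, on $[0,T]$,
$$
0\le\theta(t)-t\le(N+1)\delta,\qquad \|1-\eta\theta'\|_{L^2[0,T]}+\|1-\eta\sqrt{\theta'}\|_{L^2[0,T]}\le C\delta\Gamma. \tag{A.1}
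$$

*Step 1: prescribed labels.* Fix one of the $2^N$ sequences $a=(a_0,\dots,a_N)$ in $\{0,1\}$ with $a_0=0$. Let $X^a$ solve (2.2) with the label $a(u)=a_j$ on $[T_j,T_{j+1})$. Let $Y^a$ solve (2.3) with the label $a_j$ on $[\widehat T_j,\widehat T_{j+1})$, and set $Z^a_t=Y^a_{\theta(t)}$. These processes are functions of $W$ alone. By (2.5) and (A.1), $\|X_t^a\|_4+\|Z_t^a\|_4\lesssim\rho$ for $t\le T$. We claim that
$$
\sup_{t\le T}\|X^a_t-Z^a_t\|_2\lesssim\rho\,\delta\,\Gamma. \tag{A.2}
$$

The points $t_k=\theta^{-1}(k\delta)$ are at most $\delta$ apart. Write $\underline u=t_k$ for $u\in[t_k,t_{k+1})$, and drop the superscript $a$. Changing variables in (2.3) and using (2.6), we get
$$
\begin{aligned}
X_t-Z_t={}&Q_t+\int_0^t\big[b(X_{\underline u})-b(Z_{\underline u})\big]\mathrm du\\
&+\int_0^t(1-\eta\theta')\,b(Z_{\underline u})\,\mathrm du+\int_0^t\big(1-\eta\sqrt{\theta'}\big)A_{a(u)}\,\mathrm dW_u,
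\end{aligned} \tag{A.3}
$$
where
$$
Q_t=\int_0^t\big[b(X_u)-b(X_{\underline u})\big]\mathrm du=\int_0^\delta\sum_{k:\ t_k+r<t_{k+1}\wedge t}\big[b(X_{t_k+r})-b(X_{t_k})\big]\,\mathrm dr.
$$
For fixed $r$, the sum runs over disjoint intervals. Split them at the times $T_j$ and at the multiples of $h$. This groups them into at most $N+1+T/h$ blocks, and Lemma 2.2 applies on each block by the Markov property. Hence $\|Q_t\|_2\lesssim\rho\delta$.

By (A.1) and the Itô isometry, the second line of (A.3) has $L^2$ norm $\lesssim\rho\delta\Gamma$. Since $b$ is Lipschitz, Grönwall's inequality for $\sup_{u\le t}\|X_u-Z_u\|_2$ proves (A.2).

*Step 2: the actual labels.* Let $\mathbf i=(i_{T_j})_{j\le N}$ and $\hat{\mathbf i}=(\hat\imath_{\widehat T_j})_{j\le N}$. Then $\xi_t=X_t^{\mathbf i}$ and $\xi^\delta_{\theta(t)}=Z_t^{\hat{\mathbf i}}$ for $t\le T$.

Suppose the two sequences first differ at index $j$, and take $a=\mathbf i$. Then $V_j$ lies between $(c/\lambda)q_{a_{j-1}}(X^a_{T_j})$ and $q_{a_{j-1}}(Z^a_{T_j})$. The $V_j$ are independent of $W$, so a union bound gives
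$$
\mathbb P(\mathbf i\ne\hat{\mathbf i}\mid W)\le\Pi:=\sum_a\sum_{j=1}^N\Big|\frac c\lambda\,q_{a_{j-1}}(X^a_{T_j})-q_{a_{j-1}}(Z^a_{T_j})\Big|.
$$
Using $0\le1-c/\lambda\le c\delta$, (2.4), Hölder's inequality and (A.2), we obtain
$$
\|\Pi\|_{4/3}\le\sum_{a,j}\Big(c\delta+C\,\big\|1+|X^a_{T_j}|+|Z^a_{T_j}|\big\|_4\,\big\|X^a_{T_j}-Z^a_{T_j}\big\|_2\Big)\lesssim\rho^2\delta\Gamma.
$$

*Step 3: conclusion.* Let $D=\max_{a,a'}|X_t^a-X_t^{a'}|$. Each difference $X^a-X^{a'}$ starts at $0$, has drift at most $C|X^a-X^{a'}|$, and has a bounded noise coefficient. The BDG and Grönwall inequalities thus give $\|D\|_8\lesssim1$. By the triangle inequality,
$$
|\xi_t-\xi^\delta_t|\le D\,\mathbf 1_{\{\mathbf i\ne\hat{\mathbf i}\}}+\sum_a|X_t^a-Z_t^a|+\big|\xi^\delta_{\theta(t)}-\xi^\delta_t\big|.
$$
Each of the three terms has second moment $\lesssim\rho^2\delta\Gamma$:

- For the first, use $\mathbb E[D^2\Pi]\le\|D\|_8^2\,\|\Pi\|_{4/3}$.
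- For the second, multiply (A.2) by the crude bound $\|X_t^a-Z_t^a\|_2\lesssim\rho$.
- For the third, use (2.5) and (A.1).

We have shown that $\mathbb E\big[|\xi_t-\xi_t^\delta|^2\,\big|\,(L_j)\big]\le C^{N+1}\Gamma\rho^2\delta$. Given $N\ge1$, each $\ell_j$ is a spacing of $N$ uniform points in $[0,T]$, so its density is at most $N/T$. Hence $\mathbb E[\Gamma\mid N]\le2(N+1)^2/\sqrt T$, and this also holds for $N=0$. Since $N$ is Poisson with mean at most $2cT$, the expectation $\mathbb E[C^{N+1}\Gamma]$ is bounded independently of $\delta$. ∎

### Proof of Theorem 3.1

Here $b(x)=-x$, $A_0=\operatorname{diag}(1,2)$ and $A_1=\operatorname{diag}(2,1)$. The function $q_0$ is smooth on $\{|x^1|<|x^2|\}$, and $d:=\partial_1q_0(\xi_0)>0$. Choose a closed ball $\mathcal O$ in this set, centered at $\xi_0$, on which $0.9d\le\partial_1q_0\le1.1d$. Since $q_0$ is bounded,
$$
|q_0(x+y)-q_0(x)-\nabla q_0(x)\cdot y|\le C|y|^2\qquad(x\in\mathcal O,\ y\in\mathbb R^2). \tag{A.4}
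$$
Let $G_k$ be the event that neither label has flipped by time $k\delta$ and that $\xi_{k\delta},\xi^\delta_{k\delta}\in\mathcal O$. Each label flips by time $t$ with probability at most $t$. By (2.5) and Chebyshev's inequality, we can fix $0<t_*\le\min\{T,1/8\}$ such that $\mathbb P(G_k)\ge1/2$ whenever $k\delta\le t_*$.

*Step 1: the labels separate.* Let $J_k$ indicate that $i_{(k+1)\delta}\ne i_{k\delta}$, and define $\widehat J_k$ in the same way for $\hat\imath$. Put $\Delta_r=W_{k\delta+r}-W_{k\delta}$, and let $\zeta$ be the sign of the first coordinate of $\Delta_\delta$. With $\gamma=\sqrt{2/\pi}$, we have $\mathbb E\zeta=0$ and $\mathbb E[\zeta A_0\Delta_r]=(\gamma r/\sqrt\delta,\,0)$ for $r\le\delta$.

Work on $G_k$, conditionally on $\mathcal F_k$. Let $X_r$ be the diffusion continued from $\xi_{k\delta}$ with label $0$. Given the noise, the probability that $J_k=1$ is $\int_0^\delta q_0(X_r)\,\mathrm dr+O(\delta^2)$, and the probability that $\widehat J_k=1$ is $\delta q_0(\xi^\delta_{(k+1)\delta})$. Up to errors $O(\delta)$ in $L^2$, we have $X_r=\xi_{k\delta}+A_0\Delta_r$ and $\xi^\delta_{(k+1)\delta}=\xi^\delta_{k\delta}+A_0\Delta_\delta$. Hence (A.4) gives
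$$
\mathbb E[\zeta J_k\mid\mathcal F_k]=\tfrac12\gamma\,\partial_1q_0(\xi_{k\delta})\,\delta^{3/2}+O(\delta^2),\qquad
\mathbb E[\zeta\widehat J_k\mid\mathcal F_k]=\gamma\,\partial_1q_0(\xi^\delta_{k\delta})\,\delta^{3/2}+O(\delta^2).
$$
Since $\mathbf 1_{\{J_k\ne\widehat J_k\}}\ge\zeta(\widehat J_k-J_k)$, the disjoint events $E_k=G_k\cap\{J_k\ne\widehat J_k\}$ satisfy
$$
\mathbb P(E_k)\ge\tfrac1{10}\gamma d\,\delta^{3/2}
$$
for small $\delta$ and $k\delta\le t_*$.

*Step 2: the positions separate.* Suppose $v=(k+1)\delta\le t_*/2$. Work on $E_k$, conditionally on $\mathcal F_{k+1}$. The labels differ at time $v$. Continue both processes from $v$ with these labels frozen. The first coordinate of their difference at time $t_*$ is then Gaussian, with variance
$$
\int_v^{t_*}\big(e^{-(t_*-u)}+O(\delta)\big)^2\,\mathrm du\ge t_*/4
$$
for small $\delta$. Its absolute value therefore exceeds $\sqrt{t_*}/8$ with probability at least $3/4$.

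The actual processes agree with these continuations unless a label flips in $(v,t_*]$, which has probability at most $2t_*\le1/4$. So $|\xi_{t_*}-\xi^\delta_{t_*}|\ge\sqrt{t_*}/8$ with conditional probability at least $1/2$. Summing over $k$, we obtain
$$
\mathbb E\,|\xi_{t_*}-\xi^\delta_{t_*}|^2\ge\frac{t_*}{128}\sum_{(k+1)\delta\le t_*/2}\mathbb P(E_k)\ge\kappa\sqrt\delta
$$
for some $\kappa>0$ and all sufficiently small $\delta$, uniformly over the couplings. ∎
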